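# Bounded Arbitrage-Free Payments for a Binary Event Have Vanishing Worst-Case Incentives

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal asks $n$ forecasters for the probability of a binary event and wants no coalition to profit risklessly by misreporting. Strictly proper payments with this property exist (Neyman and Roughgarden 2022), but when scaled to $[0,1]$ they penalize a misreport by only $O(1/n^2)$. Freeman et al. (2020) asked whether meaningful incentives can be combined with a reasonable worst-case loss for the principal. We prove that in large groups they cannot, if the incentives must hold whatever the other agents report. Suppose that payments lie in $[0,1]$ and that an agent always loses a fixed amount by substituting one of three given beliefs for another. Then for all large $n$, some coalition can gain a fixed amount per member in both outcomes. No continuity, anonymity, or separability is assumed. For anonymous arbitrage-free rules, we bound the penalty by $O(n^{-1/5})$. We also construct a strictly proper rule with penalty $\Omega(1/n)$ for misreports of a given size. This rate is optimal among anonymous rules whose payments to different agents differ by at most a constant multiple of the penalty.

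## 1 Introduction

Two forecasters believe that a bill will pass with probabilities 0.1 and 0.9. Each is paid Brier's (1950) score $1-(\hat p-x)^2$, where $\hat p$ is the report and $x\in\{0,1\}$ is the outcome. If they are honest, they earn \$1.18 between them, whatever happens. If both report 0.5, they earn \$1.50, and the principal never learns that they disagreed. French (1985) noticed this kind of collusion. Chun and Shachter (2011) named it *arbitrage*, found it in every strictly proper scoring rule and in several multi-agent mechanisms, and doubted that any strictly proper mechanism could avoid it.

Freeman et al. (2020) made the first progress. They showed that a weakly proper scoring rule is arbitrage free for all group sizes exactly when it offers at most two choices. They also built a strictly proper mechanism that is arbitrage free when reports stay away from 0 and 1. Neyman and Roughgarden (2022) then removed the restriction on reports, which settled the question of existence.

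Both mechanisms are expensive. Scale the Neyman–Roughgarden rule so that each agent is paid between \$0 and \$1. With 101 agents, a forecaster who is certain of the outcome but reports 0.5 loses at most a hundredth of a cent. Freeman et al. saw a more severe form of this problem in their own mechanism, and asked for a rule that has both reasonable incentives and a reasonable worst-case loss. To our knowledge, no published result limits what such a rule could achieve.

First, in Section 3, we prove that no such rule exists for large groups. For a binary event and payments in $[0,1]$, the penalty that an arbitrage-free mechanism can guarantee for misreporting tends to zero as $n$ grows. This holds even if only three beliefs are possible, and even if coalitions are allowed a sufficiently small riskless gain per member. Payments may depend on the reports and on the agents' identities in any way. Thus Chun and Shachter's doubt is justified once the principal has a fixed budget per agent and needs incentives of a fixed size. The two-choice limit of Freeman et al., in this quantitative form, applies to all bounded mechanisms.

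Second, in Section 4, we obtain rates for anonymous mechanisms. The guaranteed penalty is $O(n^{-1/5})$. It is $O(1/n)$ if the payments to different agents differ by at most a constant multiple of the penalty.

Third, in Section 5, we construct a strictly proper mechanism of the latter kind with penalty $\Omega(1/n)$ for misreports of a given size. This improves on Neyman and Roughgarden by a factor of order $n$. We also show that the dependence on $n$ disappears if coalitions have bounded size, or if the penalty is averaged over one agent's unpredictable report.

Our mechanisms are deterministic, and the upper bounds apply to randomized mechanisms through their expected payments. Edwards (2024) uses randomization to address a different notion, expected arbitrage. Chen et al. (2014) study riskless profit by a single bettor. Li et al. (2022) maximize incentives under a payment bound for a single forecaster, where collusion does not arise.

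## 2 Preliminaries

There are $n$ risk-neutral agents and an outcome $x\in\{0,1\}$. A *contract function* $\Pi$ maps a profile of reports $\mathbf p\in[0,1]^n$ and the outcome to a payment $\Pi_i(\mathbf p,x)$ for each agent $i$. We write $\Pi_i(\mathbf p)\in\mathbb R^2$ for the vector of the two contingent payments, and $\Pi_C=\sum_{i\in C}\Pi_i$. For $y=(y_0,y_1)$, define

$$E_p(y)=(1-p)y_0+py_1,\qquad b(y)=y_1-y_0,\qquad \|y\|=\max\{|y_0|,|y_1|\}.$$

We call $b(y)$ the *stake* of $y$. A contract function is *bounded* if all payments lie in $[0,1]$. It is *anonymous* if permuting the reports permutes the payments. Its *spread* is the supremum of $\|\Pi_i(\mathbf p)-\Pi_j(\mathbf p)\|$ over all $i,j,\mathbf p$.

An agent with belief $p$ who reports $\hat p$ suffers the *loss* $E_p(\Pi_i(p,\mathbf p_{-i})-\Pi_i(\hat p,\mathbf p_{-i}))$. The contract function is *weakly proper* if losses are nonnegative, and *strictly proper* if they are positive whenever $\hat p\ne p$. Its *$\delta$-incentive* $I_\delta(\Pi)$ is the infimum of the loss over all agents, all reports of the others, and all $|\hat p-p|\ge\delta$.

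A *deviation* by a nonempty coalition $C$ is a pair of profiles $\mathbf p,\mathbf q$ that agree outside $C$. Its *gain* is $\Pi_C(\mathbf q)-\Pi_C(\mathbf p)$. The deviation is an *arbitrage* if the gain is nonnegative in both outcomes and positive in one, and $\Pi$ is *arbitrage free* if it has no arbitrage. Since deviations can be reversed, this means that every gain is either zero or has coordinates of strictly opposite signs. We call $\Pi$ *$\epsilon$-resistant* if no gain exceeds $\epsilon|C|$ in both outcomes. An arbitrage-free contract function is $0$-resistant.

**Lemma 1.** *If $\Pi$ is $\epsilon$-resistant, then the gain per member $D$ of any deviation satisfies $\|D\|\le|b(D)|+\epsilon$.*

*Proof.* The smaller coordinate of $D$ is at most $\epsilon$. By reversing the deviation, the larger is at least $-\epsilon$. They differ by $|b(D)|$. $\square$

**Separating three beliefs.** Fix beliefs $\theta_1<\theta_2<\theta_3$ and $\lambda>0$. For $t=1,2$, define the closed convex set

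$$K_t=\{w\in\mathbb R^2: E_{\theta_t}(w)\le-\lambda,\ E_{\theta_{t+1}}(w)\ge\lambda\}.$$

We say that $\Pi$ *$\lambda$-separates* these beliefs if

$$\Pi_i(\theta_{t+1},\mathbf p_{-i})-\Pi_i(\theta_t,\mathbf p_{-i})\in K_t$$

for all $i$, both $t$, and all $\mathbf p_{-i}\in\{\theta_1,\theta_2,\theta_3\}^{n-1}$. In words, reporting an adjacent belief always costs at least $\lambda$. If $\delta\le1/2$ and $I_\delta(\Pi)\ge\lambda$, then $\Pi$ $\lambda$-separates $0,\frac12,1$.

Every $w\in K_t$ has $b(w)\ge2\lambda$, because $(\theta_{t+1}-\theta_t)b(w)\ge2\lambda$. Moreover, *no vector in $K_1$ is parallel to a vector in $K_2$*: both have positive stakes, but $E_{\theta_2}$ is positive on $K_1$ and negative on $K_2$.

## 3 An Impossibility Theorem for Bounded Payments

**Theorem 2.** *Fix three beliefs and $\lambda>0$. There exist $\epsilon>0$ and $n_0$ such that every bounded contract function for $n\ge n_0$ agents that $\lambda$-separates these beliefs has a deviation in which the coalition gains more than $\epsilon$ per member in both outcomes.*

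**Corollary 3.** *Let $I^*_\delta(n)$ be the supremum of $I_\delta(\Pi)$ over bounded arbitrage-free contract functions for $n$ agents, where $0<\delta\le1$. Then $I^*_\delta(n)\to0$ as $n\to\infty$ if and only if $\delta\le1/2$.*

*Proof.* For $\delta\le1/2$, apply Theorem 2 to $0,\frac12,1$. For $\delta>1/2$, pay each agent 1 if her report favors the realized outcome and 0 otherwise. This two-choice rule is arbitrage free (Freeman et al. 2020), and its $\delta$-incentive is $2\delta-1$. $\square$

The proof of Theorem 2 has three parts. We first remove the dependence on identities, using Ramsey's theorem and an averaging argument. Boundedness then forces payments to recur, which lets coalitions compare any two states of a limiting mechanism. Finally, we find an arbitrage at a state with the smallest stakes.

Suppose that the theorem is false. Then for each $r$ there is a bounded, $\lambda$-separating, $(1/r)$-resistant contract function $\Pi^r$ with at least $r$ agents. We use only the reports $\theta_1,\theta_2,\theta_3$, and write them as the letters $1,2,3$.

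### 3.1 Removing Identities

The first lemma replaces identities by their order. Ramsey's theorem is used in a similar way in distributed computing (Naor and Stockmeyer 1995).

**Lemma 4.** *There are vectors $\varphi_i(u)\in[0,1]^2$, one for each finite word $u$ over $\{1,2,3\}$ and each position $i$ of $u$, with the following properties.*

*(a) On words of any fixed length, $\varphi$ is a $0$-resistant, $\lambda$-separating contract function.*

*(b) Deleting a letter 2 from a word does not change the payment vectors of the remaining agents.*

*Proof.* Fix $M$. For a set of $m\le M$ agents of $\Pi^r$, listed in increasing order, consider the following table. For each word $u$ of length $m$, it records their payments when they report $u$ and everyone else reports 2. Color the set by this table, rounded down to multiples of $1/M$. The number of colors is bounded in terms of $M$.

Apply Ramsey's (1930) theorem successively for $m=1,\dots,M$. For a sufficiently large $r\ge M$, we obtain a set $H$ of $M$ agents in which subsets of equal size have equal colors.

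For $|u|\le M$, let $\varphi^M(u)$ be the entry for $u$ in the table of the first $|u|$ agents of $H$. Then $\varphi^M$ is $\lambda$-separating and $(1/M)$-resistant. Deleting a letter 2 describes the same profile using a subset of $H$ of size $|u|-1$. That subset has the same color as the first $|u|-1$ agents of $H$, so (b) holds up to an error of $1/M$. Let $M\to\infty$ along a subsequence on which all of the countably many values converge. $\square$

Now consider words made of a block of letters from $\{1,2\}$, called team $A$, followed by a block of letters from $\{2,3\}$, called team $B$. An agent's *role* is her team and report: $A1$, $A2$, $B2$, or $B3$. Her *rank* is the number of 1s before her if she is in team $A$, and the number of 3s before her if she is in team $B$.

Let $v=(s,t)$ count the 1s and the 3s. By (b), an agent's payment vector depends only on $v$, her role, and her rank. The ranks for the four roles range over

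$$\{0,\dots,s-1\},\quad\{0,\dots,s\},\quad\{0,\dots,t\},\quad\{0,\dots,t-1\},$$

respectively. For $s,t\ge1$, let $F_\tau(v)$ be the average of the payment vector of role $\tau$ over its ranks.

A *composition* $c$ assigns a nonnegative integer to each role. We write $\langle c,F(v)\rangle=\sum_\tau c_\tau F_\tau(v)$. Two compositions are *compatible* if they have the same total in each team. In that case their *displacement* is $d(c,c')=(c'_{A1}-c_{A1},\,c'_{B3}-c_{B3})$.

**Lemma 5.** *Whenever the terms are defined,*

$$F_{A2}(v)-F_{A1}(v+(1,0))\in K_1,\qquad F_{B3}(v)-F_{B2}(v-(0,1))\in K_2.\tag{1}$$

*If $c,c'$ are compatible with total size $k$, and $s,t$ are sufficiently large in terms of $k$, then $D=\langle c',F(v+d(c,c'))\rangle-\langle c,F(v)\rangle$ satisfies*

$$\|D\|\le|b(D)|+4\sqrt k.\tag{2}$$

*Proof.* An agent who changes her own report keeps her rank. In each part of (1), the two terms are averages over the same set of ranks. So (1) follows from separation and the convexity of $K_1$ and $K_2$.

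For (2), take a coalition of $k$ agents and fix their reports before and after a deviation, with compositions $c$ and $c'$. Add $s-c_{A1}$ outsiders reporting 1 to team $A$, and $t-c_{B3}$ outsiders reporting 3 to team $B$. Order each team uniformly at random, independently. Let $Y$ and $Y'$ be the coalition's total payment vectors before and after. In each profile, every member's rank is uniform on its range, so $\mathbb E(Y'-Y)=D$.

Consider two members in the first profile.

- If their roles differ, their ranks are independent.
- If both have role $A1$, their ranks are a uniformly random pair of distinct values.
- If both have role $A2$, the pair of ranks $(l,l')$ has probability $(1+\mathbf 1[l=l'])/((s+1)(s+2))$.

Team $B$ is analogous. In every case, the joint law is within total variation distance $1/\min\{s,t\}$ of the product law. Each coordinate of $Y$ therefore has variance at most $k/4+O(k^2/\min\{s,t\})$, which is at most $k$ for large $s,t$. The same holds for $Y'$. By Jensen's inequality and Lemma 1,

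$$\|D\|\le\mathbb E\|Y'-Y\|\le\mathbb E|b(Y'-Y)|\le|b(D)|+4\sqrt k.\qquad\square$$

### 3.2 Recurrent States

A *state* $\omega=(\omega_{A1},\omega_{A2},\omega_{B2},\omega_{B3})$ assigns a vector in $[0,1]^2$ to each role. It defines two line segments, $\Sigma_A(\omega)=[\omega_{A1},\omega_{A2}]$ and $\Sigma_B(\omega)=[\omega_{B2},\omega_{B3}]$. Differences of sets below are sets of differences.

**Lemma 6.** *There is a nonempty compact set $\Omega$ of states with the following properties.*

*(a) For each $\omega\in\Omega$ there are $\omega^A,\omega^B\in\Omega$ with $\omega_{A2}-\omega^A_{A1}\in K_1$ and $\omega_{B3}-\omega^B_{B2}\in K_2$.*

*(b) Let $\omega,\omega'\in\Omega$, $\xi\in\Sigma_A(\omega')-\Sigma_A(\omega)$, $\zeta\in\Sigma_B(\omega')-\Sigma_B(\omega)$, and $\alpha,\beta\ge0$. If $b(\alpha\xi+\beta\zeta)=0$, then $\alpha\xi+\beta\zeta=0$.*

*Proof.* Let $\mathcal X$ be the set of maps from $\mathbb Z^2$ to states that satisfy (1) and (2) for all $v\in\mathbb Z^2$ and all compatible $c,c'$. It is compact in the product topology and invariant under translation. By Lemma 5, it contains a subsequential limit of the maps $v\mapsto F(v+(r,r))$ as $r\to\infty$, so it is nonempty. By Zorn's lemma, $\mathcal X$ has a minimal nonempty closed invariant subset $\mathcal M$. Set $\Omega=\{G(0):G\in\mathcal M\}$. Then (a) follows from (1).

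For (b), we use Birkhoff's argument for uniform recurrence (see Furstenberg 1981). Write $\omega=G(0)$ with $G\in\mathcal M$, and fix $\eta>0$. The maps in $\mathcal M$ whose value at 0 is strictly within $\eta$ of $\omega'$ form a nonempty open subset of $\mathcal M$. Its translates cover $\mathcal M$ by minimality, and finitely many suffice by compactness. Hence there is an $R$ such that every point of $\mathbb Z^2$ lies within $\ell_1$-distance $R$ of some $v$ for which $G(v)$ is within $\eta$ of $\omega'$.

We may assume that $\alpha+\beta=1$. Then

$$\alpha\xi+\beta\zeta=\langle\mu',\omega'\rangle-\langle\mu,\omega\rangle$$

for probability vectors $\mu,\mu'$ on the roles that both give team $A$ mass $\alpha$. For large $k$, choose compatible compositions $c,c'$ within $O(1)$ of $k\mu,k\mu'$. Choose $v$ within distance $R$ of $d(c,c')$ such that $G(v)$ is within $\eta$ of $\omega'$. By adding at most $R$ members who switch their reports, we can make the displacement exactly $v$.

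Apply (2) to $G$ at the origin and divide by $k$. Letting $k\to\infty$ and then $\eta\to0$ gives $\|\alpha\xi+\beta\zeta\|\le|b(\alpha\xi+\beta\zeta)|$. $\square$

### 3.3 The State with the Smallest Stakes

*Proof of Theorem 2.* We use two consequences of Lemma 6(b).

- **(i)** Two points on $A$-segments of states in $\Omega$ coincide if they have the same stake. The same holds for $B$-segments.
- **(ii)** If $\xi,\zeta$ are as in the lemma and $b(\xi)<0<b(\zeta)$, then $\xi$ and $\zeta$ are parallel.

Choose $\omega\in\Omega$ to minimize $b(\omega_{A1})$ and, subject to this, to minimize $b(\omega_{B2})$. Let

$$w_A=\omega_{A2}-\omega^A_{A1}\in K_1,\qquad w_B=\omega_{B3}-\omega^B_{B2}\in K_2.$$

We have $b(\omega_{A1})\le b(\omega^A_{A1})<b(\omega_{A2})$. Thus some point of $\Sigma_A(\omega)$ has the same stake as $\omega^A_{A1}$, and by (i) it equals $\omega^A_{A1}$. It follows that $\omega_{A2}-\omega_{A1}$ is a positive multiple of $w_A$, and that $-w_A\in\Sigma_A(\omega)-\Sigma_A(\omega)$. There are two cases.

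*Case 1:* $b(\omega^B_{A1})>b(\omega_{A1})$. For all sufficiently small $h\ge0$, the vector

$$\xi_h=\omega_{A1}+hw_A-\omega^B_{A1}$$

lies in $\Sigma_A(\omega)-\Sigma_A(\omega^B)$ and has negative stake. The vector $w_B$ lies in $\Sigma_B(\omega)-\Sigma_B(\omega^B)$ and has positive stake. By (ii), each such $\xi_h$ is parallel to $w_B$. Subtracting two of them shows that $w_A$ is parallel to $w_B$.

*Case 2:* $b(\omega^B_{A1})=b(\omega_{A1})$. By the choice of $\omega$, we have $b(\omega_{B2})\le b(\omega^B_{B2})<b(\omega_{B3})$. By (i), $\omega^B_{B2}$ lies on $\Sigma_B(\omega)$, so $w_B\in\Sigma_B(\omega)-\Sigma_B(\omega)$. Applying (ii) to $-w_A$ and $w_B$ again shows that they are parallel.

No vector in $K_1$ is parallel to a vector in $K_2$, so both cases are impossible. $\square$

## 4 A Polynomial Bound for Anonymous Contract Functions

The compactness argument gives no rate. For anonymous contract functions, counting can replace it.

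**Theorem 7.** *There is an absolute constant $C_0$ with the following property. Let $\Pi$ be a bounded anonymous contract function that $\lambda$-separates three beliefs and has spread at most $\ell$, where $\ell\ge\lambda$. If $n\ge C_0\ell^4/\lambda^5$, then some coalition can gain more than $\lambda/25$ per member in both outcomes.*

The idea is to find a profile at which the payments for reports 1 and 3 span a range of stakes that covers an agent's three options. A coalition can mix these two reports to match the stake of each option. By Lemma 1, the three options must then be nearly collinear, so the middle one cannot be much better than both of the others.

*Proof.* Put $\eta=\lambda/25$, and suppose that $\Pi$ is $\eta$-resistant. Let $F_t(v)$ be the payment vector for report $t$ when $v=(v_1,v_2,v_3)$ counts the reports. Let $e_t$ be the $t$-th unit vector. If $w$ counts the reports of $n-1$ agents, then the remaining agent's options are $f_t(w)=F_t(w+e_t)$. Set

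$$m=\lfloor n/4\rfloor,\qquad N=\Big\lfloor\frac{\eta m}{12\ell}\Big\rfloor,\qquad J=\lceil\ell/\eta\rceil\le\frac{2\ell}\eta.$$

Then $NJ\le m$, and for a sufficiently large $C_0$ we have $N>288\ell^3/\eta^4$. Let $W$ be the set of $N^2$ count vectors $w$ of total $n-1$ with $m\le w_2,w_3<m+N$. Every $w\in W$ also has $w_1\ge m$.

*Step 1: Stakes nearly determine payments.* We claim that for $w,w'\in W$,

$$\|f_t(w')-f_t(w)\|\le|b(f_t(w')-f_t(w))|+2\eta.\tag{3}$$

We can pass from $w+e_t$ to $w'+e_t$ by changing at most $2N$ reports. Form a coalition from the agents who change and $m$ agents who report $t$ throughout. Its average payment vectors before and after are within $2N\ell/m\le\eta/6$ of $f_t(w)$ and $f_t(w')$, respectively. Its gain per member is therefore within $\eta/3$ of $f_t(w')-f_t(w)$. Since $|b(y)|\le2\|y\|$, Lemma 1 gives (3).

*Step 2: Many points are flat.* Define

$$g(w)=b(F_1(w+e_3))-b(f_1(w)),$$

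and call $w$ *flat* if $g(w)\le\eta$. The bound on the spread gives $b(F_1(w+e_3))\ge b(f_3(w))-2\ell$, and $b(f_3(w))>b(f_1(w))$. Hence $g(w)\ge-2\ell$.

Fix $w_2$. Because $F_1(w+e_3)=f_1(w+e_3-e_1)$, the sum of $g$ over the $N$ corresponding points of $W$ telescopes, and it is at most 2. If $\phi$ of these points are flat, then $(N-\phi)\eta-2\ell\phi\le2$. As $N\eta\ge4$, this gives $\phi\ge N\eta/(6\ell)$. So $W$ has at least $N^2\eta/(6\ell)$ flat points.

*Step 3: Some flat point is recurrent.* For $t\in\{1,2\}$ and $a\in\{1,\dots,J\}$, let

$$d_{t,a}=(J-a)e_1+ae_3-Je_t.$$

Call $w\in W$ *recurrent* if for each $(t,a)$ there is an integer $j\ge1$ such that $w'=w-jd_{t,a}$ lies in $W$ and $|b(f_t(w'))-b(f_t(w))|\le\eta$.

For a fixed $(t,a)$, the set $W$ splits into at most $2NJ$ progressions with difference $d_{t,a}$. Divide $[-1,1]$ into at most $3/\eta$ intervals of length at most $\eta$. Along a progression, the condition can fail only when $b(f_t)$ first visits an interval. The number of points that are not recurrent is thus at most

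$$2J\cdot2NJ\cdot\frac3\eta\le\frac{48N\ell^2}{\eta^3}<\frac{N^2\eta}{6\ell}.$$

So some $w\in W$ is both flat and recurrent.

*Step 4: The three options at $w$ are nearly collinear.* Write $y_t=f_t(w)$. Separation gives $b(y_1)<b(y_2)<b(y_3)$. For $a=0,\dots,J$, define

$$z_a=\Big(1-\frac aJ\Big)F_1(w+e_3)+\frac aJ\,y_3.$$

Consecutive stakes $b(z_a)$ differ by at most $2\ell/J\le2\eta$. We have $z_J=y_3$, and flatness gives $b(z_0)\le b(y_1)+\eta$. For $t=1,2$, let $a_t$ be the least $a\ge1$ with $b(z_a)\ge b(y_t)$. Then $a_1\le a_2$ and $|b(z_{a_t})-b(y_t)|\le3\eta$.

Fix $t$, put $a=a_t$, and take $w'=w-jd_{t,a}$ from recurrence. Since $j\le N$, we have $jJ\le m$. So the profile $w'+e_t$ has at least $jJ+1$ agents reporting $t$, each paid $f_t(w')$. Let $jJ+1$ of them form a coalition in which $j(J-a)$ members report 1 and $ja+1$ members report 3. The resulting count vector is $w+e_3$, and the coalition's average payment vector becomes

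$$z'=\frac{jJz_a+y_3}{jJ+1}.$$

We have $\|z'-z_a\|\le\ell/J\le\eta$. Therefore $|b(z')-b(f_t(w'))|\le2\eta+3\eta+\eta$, and Lemma 1 gives $\|z'-f_t(w')\|\le7\eta$. By (3), $\|f_t(w')-y_t\|\le3\eta$. Altogether,

$$\|z_{a_t}-y_t\|\le11\eta\qquad(t=1,2).$$

Finally, $z_{a_2}$ is a convex combination of $z_{a_1}$ and $y_3$. Hence

$$E_{\theta_2}(y_2)\le\max\{E_{\theta_2}(y_1),E_{\theta_2}(y_3)\}+22\eta\le E_{\theta_2}(y_2)-\lambda+22\eta.$$

This is impossible because $\lambda=25\eta$. $\square$

Taking $\ell=1$ and $\ell=\kappa\lambda$ gives the following bounds.

**Corollary 8.** *Let $\delta\le1/2$, and let $\Pi$ be bounded, anonymous, and arbitrage free. Then $I_\delta(\Pi)\le(C_0/n)^{1/5}$. If the spread of $\Pi$ is at most $\kappa I_\delta(\Pi)$ for some $\kappa\ge1$, then $I_\delta(\Pi)\le C_0\kappa^4/n$.*

We can also apply Theorems 2 and 7 to any $k$ agents while holding the other reports fixed. The same bounds therefore hold with $k$ in place of $n$ when only coalitions of size at most $k\le n$ must be deterred.

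## 5 Contract Functions with Stronger Incentives

Our constructions use finite menus. To make them strictly proper, we add a small multiple of a second rule, as Freeman et al. (2020, Theorem 6) do to obtain weakly dominant properness. The second rule is

$$\Pi_i^{\mathrm{NR}}(\mathbf p,x)=-(p_i-x)^2+\Big(\sum_{j\ne i}|p_j-x|\Big)^2+\sum_{j\ne i}|p_j-x|.$$

It is anonymous, strictly proper, and arbitrage free. Up to a positive affine transformation, it is the case $\alpha=-2(n-1)$ of Neyman and Roughgarden (2022, Theorem 4.1).

**Lemma 9.** *Let $\Gamma$ be weakly proper, take finitely many values, and have no arbitrage by coalitions of size at most $k$. For all sufficiently small $\beta>0$, the rule $\Gamma+\beta\Pi^{\mathrm{NR}}$ is strictly proper, has no arbitrage by such coalitions, and has losses at least as large as those of $\Gamma$.*

*Proof.* Losses add, which proves the first and last claims. If a deviation has zero gain under $\Gamma$, then it is not an arbitrage of the sum, because $\Pi^{\mathrm{NR}}$ is arbitrage free. Otherwise its gain under $\Gamma$ has coordinates of strictly opposite signs. There are finitely many such gains and $\Pi^{\mathrm{NR}}$ has bounded range, so a small $\beta$ preserves these signs. $\square$

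### 5.1 Side Bets on the Others' Uncertainty

Under the Brier score, a coalition can raise the sum of its two contingent payments only by reporting more uncertainty. We therefore give each agent a bet on the event whose size is proportional to the uncertainty reported by the others. The bet does not affect her own incentives. It does make every potentially profitable deviation risky for the coalition.

**Theorem 10.** *Let $0<\delta\le1/2$ and $2\le k\le n$. There are bounded, anonymous, strictly proper contract functions with the following guarantees, where the implied constants are absolute.*

*(a) The first is arbitrage free, has $I_\delta=\Omega(\delta^4/n)$, and has spread $O(I_\delta/\delta^4)$.*

*(b) The second has no arbitrage by coalitions of size at most $k$, and has $I_\delta=\Omega(\delta^4/k^2)$ for every $n$.*

*Proof.* Let $L=\lceil2/\delta\rceil$. Round $Lp_i$ to a nearest integer $z_i$, using a fixed rule for ties. Put $q_i=z_i(L-z_i)$, an integer between $0$ and $L^2/4$, and let $Q_{-i}=\sum_{j\ne i}q_j$. Define

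$$\Gamma_i(\mathbf p,x)=-\Big(\frac{z_i}L-x\Big)^2+\gamma\Big(x-\frac12\Big)h(Q_{-i}).$$

For (a), take $\gamma=6$ and $h(Q)=Q$. For (b), take $\gamma=3k$ and let $h(Q)$ be the remainder of $Q$ modulo a prime $M$ with $kL^2/4<M\le kL^2$. Note that $M>k$.

The second term does not depend on $p_i$, so $\Gamma$ is weakly proper. A misreport of size at least $\delta$ loses at least

$$\Big(\delta-\frac1{2L}\Big)^2-\frac1{4L^2}=\delta^2-\frac\delta L\ge\frac{\delta^2}2.$$

A single agent who changes $z_i$ moves her two payments in strictly opposite directions. So consider a coalition $C$ of size $c\ge2$, with $c\le k$ in case (b). Let $D$ be its total gain, and let $\Delta$ denote the change in a quantity under the deviation. With $Q_C=\sum_{i\in C}q_i$ and $H=\sum_{i\in C}h(Q_{-i})$, we have

$$D_0+D_1=\frac{2\,\Delta Q_C}{L^2},\qquad b(D)=\frac2L\sum_{i\in C}\Delta z_i+\gamma\,\Delta H.$$

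In particular, $|D_0+D_1|\le c/2$ and $|b(D)|\ge\gamma|\Delta H|-2c$.

If $\Delta Q_C=0$, then $D_0+D_1=0$ and the deviation is not an arbitrage. Suppose that $\Delta Q_C\ne0$, and observe that $\sum_{i\in C}\Delta Q_{-i}=(c-1)\Delta Q_C$.

- In case (a), this gives $|\Delta H|\ge c-1\ge c/2$.
- In case (b), both $c-1$ and $|\Delta Q_C|$ lie strictly between $0$ and $M$. So $\Delta H$ is nonzero modulo $M$, and $|\Delta H|\ge1$.

In either case $\gamma|\Delta H|\ge3c$. Hence $|b(D)|\ge c>|D_0+D_1|$, and the coordinates of $D$ have strictly opposite signs.

Apply Lemma 9 with $\beta$ so small that the added term varies by at most 1. The payments then lie in an interval of length $O(nL^2)$ in case (a) and $O(k^2L^2)$ in case (b). In case (a), the spread is $O(L^2)$. Rescaling to $[0,1]$ completes the proof. $\square$

**Example 1.** For illustration, take $L=2$ and $\gamma=6$. Two agents with beliefs 0 and 1 both report $1/2$. Their total Brier score rises by $0.5$ in both outcomes. But each raises the other's $Q_{-i}$ by 1, so their total gain under $\Gamma$ is $6.5$ if the event occurs and $-5.5$ if it does not.

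Fix $\delta\le1/2$ and a sufficiently large constant $\kappa$ depending on $\delta$. Consider the bounded, anonymous, arbitrage-free contract functions whose spread is at most $\kappa$ times their $\delta$-incentive. Corollary 8 and Theorem 10(a) show that the best $\delta$-incentive in this class is $\Theta(1/n)$.

### 5.2 Averaging over One Report

Theorem 2 concerns the worst case over the others' reports, and this is essential. The next rule gives all agents but one a two-choice menu, with a threshold set by the remaining agent. Like the median rule of Freeman et al., it also uses a payment common to all agents.

**Proposition 11.** *For $0<\delta\le1/2$ and every $n\ge2$, there is a bounded, strictly proper, arbitrage-free contract function with the following property. Agent 1 always loses $\Omega(\delta^2)$ from a misreport of size at least $\delta$. If agent 1's report is drawn from a density that is at least $\rho$ on $[0,1]$, then every other agent loses $\Omega(\rho\delta^4)$ from such a misreport, on average over that draw.*

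*Proof.* Let $L=\lceil4/\delta\rceil$. Divide $[0,1]$ into $L$ equal cells, and let $\sigma$ be the midpoint of the cell containing $p_1$. Define

$$\Gamma_i(\mathbf p,x)=-L^2(\sigma-x)^2+\mathbf 1[i\ne1,\ p_i>\sigma]\,(x-\sigma).$$

This rule is weakly proper. If a deviation leaves $\sigma$ unchanged, its gain is a multiple of $(-\sigma,1-\sigma)$, so it is not an arbitrage. If it changes $\sigma$, the first term changes by at least 2 per member in each outcome, in opposite directions. The second term changes by at most 1 per member. So $\Gamma$ is arbitrage free.

As in Theorem 10, agent 1 loses at least $L^2\delta^2/2$. For any other agent, some midpoint lies strictly between her belief and her report, at distance at least $\delta/2$ from her belief. This midpoint equals $\sigma$ with probability at least $\rho/L$, and she then loses at least $\delta/2$. Apply Lemma 9 and rescale the payments, whose range is $O(L^2)$, to $[0,1]$. $\square$

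## 6 Conclusion

For a binary event, a principal with a fixed budget per agent cannot both exclude arbitrage and guarantee incentives of a fixed size among three beliefs in arbitrarily large groups. She can recover incentives that do not depend on $n$ by offering only two choices, by guarding only against coalitions of bounded size, or by relying on the agents' uncertainty about one report.

We have not determined the optimal rate in general. For anonymous contract functions with unrestricted spread and a fixed $\delta\le1/2$, the best $\delta$-incentive lies between $\Omega(1/n)$ and $O(n^{-1/5})$. Without anonymity, our proof shows only that it tends to zero. We also do not know whether the $1/n^2$ rate of Neyman and Roughgarden can be improved when every misreport, however small, must incur a quadratic loss. Finally, our upper bounds use the fact that a stake is a single real number, and we make no claim about events with more than two outcomes.
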